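# Model Aggregation without the Trade-off: Learning the Model at an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model aggregation framework of Liu, Wei and Zimmert (2025a) groups models that share a value function. This lowers the estimation complexity from $\log|\mathcal M|$ to $\log|\mathcal F|$, but may raise the decision complexity. They asked how to characterize this trade-off, and whether the aggregated decision complexity is bounded for bilinear classes. We show that it is not: it can be exponential at Bellman rank two. Nevertheless, for two central families of MDPs the trade-off can be removed from the leading term of the regret.

Suppose an adaptive adversary presents a sequence of MDPs in which the model is constant on each of $L$ intervals and the optimal value function on each of $K\le L$ intervals. Under low on-policy Bellman rank, with no model class and no Bellman completeness, the minimax regret is $\widetilde\Theta(\sqrt{KT}+L)$, in place of the usual $\sqrt{LT}$. Under coverability $C$, we obtain regret $\widetilde O(H\sqrt{CKT\log|\mathcal F|}+HL\log|\mathcal M|)$. The second bound improves on earlier guarantees even for a single fixed MDP, and it extends to adversarial rewards with full information.

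## 1 Introduction

The decision-estimation coefficient (DEC) gives upper and lower bounds on regret for general model classes $\mathcal M$ (Foster et al., 2021, 2023a; Xu and Zeevi, 2023). The bounds differ by the cost of estimating the model. In a typical reinforcement learning problem, the upper bound is $\sqrt{CT\log|\mathcal M|}$ for a structural parameter $C$, although most of the model is irrelevant to acting well.

Liu, Wei and Zimmert (2025a), and concurrently Chen and Rakhlin (2025), proposed to estimate only the cell of a partition that contains the model. When cells correspond to value functions in a class $\mathcal F$, the estimation cost falls to $\log|\mathcal F|$. In exchange, the DEC must be taken over the convex hulls of the cells, which amounts to letting the model move within its cell in every round.

Liu, Wei and Zimmert showed that this convexification is harmless for linear $Q^\star/V^\star$ MDPs, and they left two questions open. Is it also harmless for general bilinear classes? And how should the gain in estimation complexity be weighed against the loss in decision complexity?

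We answer the first question negatively. We answer the second for MDPs of low on-policy Bellman rank and for coverable MDPs: a learner can have both the estimation complexity of the value class and the decision complexity of the unaggregated class. Whatever else it must learn about the model costs only an additive term.

Below, $K$ counts the intervals on which the value function is constant and $L$ those on which the model is constant. The two can differ greatly. For example, changing the emission distributions of a block MDP changes the model and preserves $Q^\star$.

1. **Model estimation is a lower-order term under coverability.** We obtain regret $\widetilde O(H\sqrt{CKT\log|\mathcal F|}+HL\log|\mathcal M|)$. Misspecification of the model class enters only through its KL divergence, with no square root. The result also covers the hybrid setting with full information. See Section 4.

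2. **The minimax price of model changes under low Bellman rank.** Given only a realizable value class, we obtain regret $\widetilde O\big(dH^2(\sqrt{KT\log|\mathcal F|}+L)\big)$. The learner knows neither $L$ nor the change times. Thus $\sqrt T$ changes of the dynamics that preserve $Q^\star$ do not affect the rate. See Section 5.

3. **Aggregation alone fails for bilinear classes.** Regret $\Omega(L)$ is unavoidable at Bellman rank two, with two actions and a fixed $Q^\star$. This makes the previous rate tight and rules out a polynomial bound on the aggregated DEC. For general bilinear classes, even an additive bound is impossible. See Section 6.

**Related work.** The closest work is Liu, Wei and Zimmert (2025b), which improves the model-free DEC of Foster et al. (2023b). It obtains $T^{2/3}$ regret for on-policy bilinear classes without completeness, assuming that the average Bellman errors never change. Dong et al. (2020) obtain $\sqrt T$ regret for a fixed MDP of low V-type Bellman rank.

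Under coverability, Xie et al. (2023) need a class containing the Bellman backups, and Amortila et al. (2024) need a class of density ratios. In both, the log-size of that class multiplies $T$ under the square root. Additive model costs are familiar for tabular MDPs (Azar et al., 2017), and recently for their adversarial version (Li and Tsuchiya, 2026).

In non-stationary RL, Wei and Luo (2021) obtain $\widetilde O(\sqrt{LT})$ regret, and Feng et al. (2023) treat general function approximation under completeness. These guarantees do not distinguish changes that preserve $Q^\star$. For multi-armed bandits, only changes of the best arm matter (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023).

**Techniques from earlier work.** We use optimistic exponential weights (Zhang, 2022), fixed share (Herbster and Warmuth, 1998), tempered posteriors (Zhang, 2006), implicit exploration (Kocák et al., 2014), and online gradient descent (Zinkevich, 2003). Betting against hypotheses appears in Appel and Kosoy (2025). The cancellation in Section 4 is an online form of double robustness (Kallus and Uehara, 2020). Lemma 10 uses a leave-one-out leverage argument in the spirit of Cohen et al. (2015). Hiding a good policy behind freshly randomized dynamics appears in Tian et al. (2021).

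## 2 Preliminaries

All sets, including the set of reward values, are finite, and $T\ge3$. The symbol $\lesssim$ hides absolute constants. A *segment* of a sequence is a maximal interval on which it is constant. We write $D_{\rm H}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

### 2.1 Complexity Measures in Prior Work

Let $M(\cdot|\pi)$ be the law of the observation when policy $\pi$ is played in model $M$. Let $V_M(\pi)$ be its value and $\pi_M$ an optimal policy. The offset DEC is

$$\mathsf{DEC}_\eta(\mathcal M)=\max_{\overline M\in{\rm co}(\mathcal M)}\min_{p}\max_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[V_M(\pi_M)-V_M(\pi)-\tfrac1\eta D_{\rm KL}\big(M(\cdot|\pi),\overline M(\cdot|\pi)\big)\Big].$$

Let $\Phi$ partition $\mathcal M$ by optimal $Q$-function, and let $\overline{\mathcal M}(\Phi)$ be the union of the convex hulls of its cells. Liu, Wei and Zimmert (2025a) obtain regret

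$$\frac{\log|\Phi|}{\eta}+T\cdot\mathsf{DEC}_\eta(\overline{\mathcal M}(\Phi))\tag{1}$$

in the *$\Phi$-restricted environment*, where the model moves arbitrarily within one cell.

### 2.2 Markov Decision Processes

States are arranged in disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, and $\mathcal A$ is the action set. An MDP gives the law of $(r_h,s_{h+1})$ conditional on $(s_h,a_h)$. Rewards are nonnegative and sum to at most one in an episode. Value functions vanish on $\mathcal S_{H+1}$. The observation is the trajectory, and $p_M^\pi(s,a)$ is the probability that it visits $(s,a)$.

## 3 A General Framework

The learner has a class $\mathcal F$ of hypotheses. Each $f\in\mathcal F$ comes with a Markov policy $\pi_f$.

**Definition 1.** Before episode $t$, an adversary who knows the past chooses an MDP $M_t$ and a prediction $Q_{t,f}:\mathcal S\times\mathcal A\to[0,1]$ for every $f$. It also chooses a comparator $f_t^\star$ that is *valid*, meaning that its prediction is the $Q$-function of its own policy in $M_t$. The sequence $f^\star_{1:T}$ has at most $K$ segments.

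The learner then plays a policy $\pi_t$ and observes the trajectory $o_t$. It receives the predictions by the end of the episode. Its regret is

$$\mathrm{Reg}=\sum_{t=1}^T\big(V_{M_t}(\pi_{f_t^\star})-V_{M_t}(\pi_t)\big).$$

**Example (value realizability).** Let $\mathcal F$ consist of functions, with $Q_{t,f}=f$ and $\pi_f$ greedy. Validity then means $f_t^\star=Q^\star_{M_t}$, and $\mathrm{Reg}$ is the dynamic regret. The case $K=1$ is the $\Phi$-restricted environment.

**Example (the hybrid setting).** Let the transition be fixed, and let an adversarial reward $R_t$ be revealed after each episode. In the function approximation scheme of Liu, Wei and Zimmert (2025a, Section 6), a hypothesis is a policy together with a map from rewards to $Q$-functions. This is Definition 1 with $Q_{t,f}=f(\cdot,\cdot,R_t)$ and $K=1$.

Write $V_{t,f}(s)=Q_{t,f}(s,\pi_f(s))$ and $v_t(f)=V_{t,f}(s_1)$. The temporal-difference errors are

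$$\delta_{t,h}(f)=Q_{t,f}(s_h,a_h)-r_h-V_{t,f}(s_{h+1}).$$

Both of our algorithms reward each hypothesis for the value it claims and bet against its temporal-difference errors. For a valid hypothesis these errors have conditional mean zero, so a poorly chosen bet does not bias its score. We can therefore leave the choice of bets to a second learner, which only tracks the model. The first learner has a learning rate of order $T^{-1/2}$. We show that the second can use a constant learning rate, and this makes its cost additive.

For a distribution $\rho$ on a set $\mathcal X$ and a multiplier $G:\mathcal X\to[0,\infty)$, define

$$\mathsf{Share}(\rho,G)(x)=\Big(1-\frac1T\Big)\frac{\rho(x)G(x)}{\mathbb E_\rho G}+\frac1{T|\mathcal X|}.$$

If $\mathbb E_\rho G=0$, the output is uniform. We use the standard fixed-share inequality in the following form.

**Lemma 2.** Let $\rho_1$ be uniform and $\rho_{n+1}=\mathsf{Share}(\rho_n,G_n)$, for at most $T$ steps. Every sequence $(x_n)$ with $k$ segments and $G_n(x_n)>0$ satisfies

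$$\sum_n\log G_n(x_n)\le\sum_n\log\mathbb E_{\rho_n}G_n+k\log(|\mathcal X|T)+1.$$

## 4 RL in Coverable MDPs with Stochastic or Adversarial Rewards

In this section the learner also has a set $\Theta$ of model candidates. Each $\theta\in\Theta$ specifies an MDP $M_t^\theta$, which is fixed before episode $t$ and revealed by its end. We assume that every candidate has *coverability* at most $C$ (Xie et al., 2023):

$$\sum_{(s,a)\in\mathcal S_h\times\mathcal A}\ \max_{f\in\mathcal F}\ p^{\pi_f}_{M_t^\theta}(s,a)\le C\qquad\text{for all }h.$$

If the occupancy measures in each layer span $d$ dimensions, then $C\le d$, because each is dominated by the sum of a barycentric spanner. Applying this to state occupancies gives $C\le d|\mathcal A|$ for low-rank MDPs.

> **Algorithm 1: Betting with a model class**
>
> Input: $\zeta\in(0,1]$. Set $\eta=\zeta/(7H)$. Let $\rho_1\in\Delta(\mathcal F)$ and $\mu_1\in\Delta(\Theta)$ be uniform. For $t=1,\dots,T$:
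>
> 1. Draw $g_t\sim\rho_t$ and $\hat\theta_t\sim\mu_t$ independently. Play $\pi_t=\pi_{g_t}$.
> 2. Let $\widehat M=M_t^{\hat\theta_t}$, $\hat p_f=p_{\widehat M}^{\pi_f}$ and $\hat p=\mathbb E_{f\sim\rho_t}\hat p_f$. Let $\hat e_f(s,a)$ be the mean of $\delta_{t,h}(f)$ at $(s,a)$ under $\widehat M$. With $0/0=0$, set
> $$w_f=\frac{\hat p_f}{\hat p+\zeta\hat p_f},\qquad z_t(f)=v_t(f)-\sum_{h=1}^Hw_f(s_h,a_h)\big(1+\hat e_f(s_h,a_h)\big)\delta_{t,h}(f).$$
> 3. Update $\rho_{t+1}=\mathsf{Share}(\rho_t,e^{\eta z_t})$ and $\mu_{t+1}=\mathsf{Share}\big(\mu_t,\ \theta\mapsto\sqrt{M_t^\theta(o_t|\pi_t)}\big)$.

With exact importance weights, the bet $w_f$ would remove the amount by which $f$ overstates its value. With estimated weights, what remains is the error in the weights times the Bellman residual of $f$. The additional bet $w_f\hat e_f$ earns the square of that residual, so only squared model errors are left.

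**Theorem 3.** Let $\theta_{1:T}$ be any sequence in $\Theta$ such that $\theta_t$ is determined once $M_t$ is chosen. Let $L$ be its number of segments, and let $\kappa=\sum_tD_{\rm KL}\big(M_t(\cdot|\pi_t),M_t^{\theta_t}(\cdot|\pi_t)\big)$. With $\zeta=\min\{1,\sqrt{K\log(|\mathcal F|T)/(CT)}\}$, Algorithm 1 satisfies

$$\mathbb E[\mathrm{Reg}]\lesssim H\sqrt{CKT\log(|\mathcal F|T)}+H\,\mathbb E\big[L\log(|\Theta|T)+\kappa\big].$$

The algorithm does not use $L$ or $\kappa$, and the second term does not involve $C$. Taking $\Theta=\mathcal M$, or $\Theta=\mathcal P$ with $M_t^P=(P,R_t)$, gives the following.

**Corollary 4.** For a fixed MDP in a class $\mathcal M$ of coverability $C$, with $Q^\star\in\mathcal F$,

$$\mathbb E[\mathrm{Reg}]\lesssim H\sqrt{CT\log(|\mathcal F|T)}+H\log(|\mathcal M|T).$$

The same bound holds in the hybrid setting with full information, with the transition class $\mathcal P$ in place of $\mathcal M$.

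**Example.** For hybrid low-occupancy and low-rank MDPs, Liu, Wei and Zimmert (2025a) give two kinds of guarantee. The model-based one scales with $\sqrt{T\log|\mathcal P|}$. The model-free ones scale with $T^{3/4}$ and $T^{5/6}$, respectively. Corollary 4 gives $\sqrt{T\log|\mathcal F|}+\log|\mathcal P|$ for both, up to structural and logarithmic factors.

## 5 Model-Free RL in Changing MDPs with Low Bellman Rank

We now assume value realizability and remove the model class. Write $v(f)=\max_af(s_1,a)$.

**Definition 5** (Jiang et al., 2017; Jin et al., 2021). An MDP $M$ has on-policy, or Q-type, Bellman rank at most $d$ if the matrix $(g,f)\mapsto\mathbb E^{\pi_g,M}[\delta_h(f)]$ on $\mathcal F\times\mathcal F$ has rank at most $d$ for every $h$.

**Theorem 6.** Suppose every $M_t$ has Bellman rank at most $d$, and let $L$ be the number of segments of $M_{1:T}$. Algorithm 3, tuned without knowledge of $L$, satisfies

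$$\mathbb E[\mathrm{Reg}]\lesssim dH^2\Big(\sqrt{KT\log(|\mathcal F|T)\log T}+\mathbb E[L]\Big).$$

The factorizations of different models need not be related, so the rank over the whole game can grow with $L$.

To describe the algorithm, let $r_t$ be the total reward in episode $t$ and define

$$y_t(f)=\sum_{h=1}^H\Big(\max_af(s_h,a)-f(s_h,a_h)\Big),\qquad \ell_t(f)=\sum_{h=1}^H\delta_{t,h}(f)=v(f)-r_t-y_t(f).\tag{2}$$

The quantity $y_t(f)\in[0,H]$ is the suboptimality of the played actions according to $f$. In particular, $y_t(g)=0$ when $\pi_g$ is played.

Fix a distribution $\nu$ over hypotheses. By low rank, for at least half of the draws $g\sim\nu$, some bounded signed reweighting $u$ of $\nu$ makes the expected weighted average of $y_t$ zero. We learn such a reweighting by gradient descent. Reward noise does not appear in the gradient $y_t$, and $y_t^2\le Hy_t$. These two facts allow a constant step size.

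Set $B=16(dH+2)$ and $\langle a,b\rangle=\mathbb E_{f\sim\nu}[a(f)b(f)]$.

> **Algorithm 2: $\mathsf{Audit}(\nu,n,\tau)$**, for $\tau\le\min_{f\in{\rm supp}\,\nu}v(f)$
>
> Let $\mathcal U=\{u:\ \|u\|_\infty\le B,\ \langle u,u\rangle\le B,\ \langle u,1\rangle=1,\ \langle u,v\rangle\ge\tau\}$. Start from $u\equiv1$ and play $n$ episodes, divided into *runs*.
>
> 1. At the start of a run, draw $g\sim\nu$. Play $\pi_g$ throughout the run.
> 2. After episode $t$, let $u_{t+1}$ be the $L^2(\nu)$ projection of $u_t-y_t/(3H)$ onto $\mathcal U$.
> 3. End the run when the sum of $\langle u_t-\frac13,y_t\rangle$ over the run exceeds $11BH$.
>
> Return $G=1-\sum_tx_t+4\sum_tx_t^2$, where $x_t(f)=\dfrac{(3u_t(f)-1)\ell_t(f)}{32BHn}$.

Ending runs early could bias the learner towards hypotheses that claim low values. To prevent this, the outer loop assigns fixed numbers of episodes to the upper quantiles of the claimed value.

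> **Algorithm 3: Model-free learning under model changes**
>
> Input: an integer $J\ge1$. Set $m=2^J-1$ and $\eta=1/(64\cdot2^JBH)$. Let $\rho$ be uniform on $\mathcal F$. In each epoch of $m$ episodes:
>
> 1. Set $\tilde\rho\propto\rho\,e^{\eta mv}$. Divide $(0,1]$ into consecutive intervals of lengths $\tilde\rho(f)$, in decreasing order of $v(f)$. Let $f[x]$ be the hypothesis whose interval contains $x$.
> 2. Let $\tau_j=v(f[2^{-j}])$, and let $\nu_j$ be the law of $f[x]$ for $x$ uniform on $(2^{-j-1},2^{-j}]$.
> 3. For $j=2,\dots,J+1$, set $n_j=2^{J+1-j}$ and call $G_j=\mathsf{Audit}(\nu_j,n_j,\tau_j)$.
> 4. Set $G(f)=1+\sum_j\frac{2^{-j-1}\nu_j(f)}{\tilde\rho(f)}(G_j(f)-1)$ and update $\rho\leftarrow\mathsf{Share}(\rho,e^{\eta mv}G)$.
>
> Play arbitrarily in the fewer than $m$ remaining episodes.

**Remark.** The proof uses the model only through the span of the rows of its Bellman error matrices. If these factor as $\langle X_{t,h}(g),W_{t,h}(f)\rangle$, then $L$ need only count segments of $W$. In linear $Q^\star/V^\star$ MDPs, $W$ is constant. This recovers the $\sqrt T$ rate of Liu, Wei and Zimmert (2025a) under arbitrary changes within a cell, with larger polynomial factors.

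## 6 Lower Bounds and Relation with DEC

**Theorem 7.** For every $N=2^n\ge16$, there are a class $\mathcal M$ of MDPs with two actions and horizon $2n+1$, and a class $\mathcal F$ of size $N$, with the following properties. Every model has $Q^\star\in\mathcal F$ and Bellman rank at most two. Moreover:

(a) For $L\le\min\{T,N/12\}$, every learner has $\mathbb E[\mathrm{Reg}]\ge L/4$ on some fixed sequence of models with $K=1$ and at most $L$ segments.

(b) For the partition $\Phi$ by optimal $Q$-function,
$$\mathsf{DEC}_\eta(\overline{\mathcal M}(\Phi))\ge\frac12-\frac2N-\frac{6\log N}{\eta N}.$$

By (b), the bound (1) is $\Omega(\min\{T,2^{H/2}\})$ for every $\eta$. Part (a) holds for all learners, so changing the divergence cannot repair the guarantee in the $\Phi$-restricted environment.

Two-armed bandits whose best arm is redrawn in $K$ blocks have Bellman rank at most two and force regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). Together with Theorems 6 and 7, this determines the minimax rate.

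**Corollary 8.** For $1\le K\le L\le T$, the minimax regret under value realizability and Bellman rank $d\ge2$ is $\sqrt{KT}+L$, up to factors polynomial in $d$, $H$, $\log|\mathcal F|$ and $\log T$. The lower bound holds with $H,\log|\mathcal F|=O(\log T)$.

Theorem 6 relies on the nonnegativity of $y_t$, which a general bilinear class does not provide. For $H=1$, an on-policy bilinear class of rank one (Du et al., 2021) has a known bounded discrepancy $\ell^{\rm est}$. For each model it has scalars $X(g),W(f)$ with $W(f^\star)=0$ and

$$|v(g)-V_M(\pi_g)|\le|X(g)W(g)|,\qquad|\mathbb E^{\pi_g,M}\ell^{\rm est}(f;o)|=|X(g)W(f)|.$$

**Theorem 9.** For all $1\le L\le T$, there is such a class with $|\mathcal F|=8T$ on which every learner has $\mathbb E[\mathrm{Reg}]\ge L^{1/4}\sqrt T/4$, for some sequence of models with $K=1$ and at most $L$ segments.

## 7 Discussions and Future Work

For coverable MDPs and MDPs of low on-policy Bellman rank, only the value function has to be learned at the $\sqrt T$ rate. A single partition charges everything it estimates at that rate and treats everything else as adversarial. Our results show that a second, faster level of estimation can be exponentially better than using the value partition alone.

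Several limitations remain. Both algorithms enumerate their classes and take $K$ as input. The polynomial factors in Theorem 6 are not shown to be tight, and the hybrid result needs full information. We do not prove that the model term in Theorem 3 is necessary; this is related to a question of Mhammedi et al. (2024) on learning from realizability and coverability alone. We also give no upper bound matching Theorem 9.

## Appendix A. Proof of Theorem 3

Let $\Lambda=K\log(|\mathcal F|T)$. We may assume $\Lambda\le CT$ and $\mathbb E\kappa<\infty$, since otherwise the claim is trivial.

**Step 1: the value learner.** We have $|\delta_{t,h}|\le2$, $|\hat e_f|\le2$ and $w_f\le1/\zeta$. Hence $|\eta z_t|\le\eta(1+6H/\zeta)\le1$.

Given the past, the adversary's choices for episode $t$, and $\hat\theta_t$, the functions $w_f$ and $\hat e_f$ are fixed. Validity therefore gives $\mathbb E z_t(f_t^\star)=\mathbb EV_{M_t}(\pi_{f_t^\star})$. Lemma 2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yield

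$$\mathbb E[\mathrm{Reg}]\le\frac{\Lambda+1}\eta+\sum_t\mathbb E\big[\mathbb E_{\rho_t}z_t-V_{M_t}(\pi_t)\big]+\eta\sum_t\mathbb E\big[\mathbb E_{\rho_t}z_t^2\big].\tag{3}$$

**Step 2: the first-order term.** Fix $t$ and condition as above. Write $\mathbb E_f$ for expectation under $\rho_t$, and define

$$p_f=p_{M_t}^{\pi_f},\qquad p=\mathbb E_fp_f,\qquad\tilde p_f=p\,w_f,\qquad\Delta_t=\mathbb E_fD^2_{\rm H}\big(M_t(\cdot|\pi_f),\widehat M(\cdot|\pi_f)\big).$$

Let $e_f(x)$ be the mean of $\delta_{t,h}(f)$ at $x=(s,a)$ under $M_t$. Sums over $x$ below range over one layer. We use three facts:

$$\mathbb E_fw_f\le1,\qquad\mathbb E_f\sum_x\hat p_fw_f\le C,\qquad\sum_x(\sqrt p-\sqrt{\hat p})^2\le\mathbb E_f\sum_x(\sqrt{p_f}-\sqrt{\hat p_f})^2\le\Delta_t.\tag{4}$$

The first holds because $w_f\le\hat p_f/\hat p$. The second follows from the first and coverability. The third follows from convexity and data processing.

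Telescoping gives $V_{M_t}(\pi_f)=v_t(f)-\sum_h\sum_xp_fe_f$. The played trajectory has occupancy $p$. Thus the conditional mean of $\mathbb E_{\rho_t}z_t-V_{M_t}(\pi_t)$ is

$$\sum_h\mathbb E_f\sum_x\big[(p_f-\tilde p_f)e_f-\tilde p_f\hat e_fe_f\big].\tag{5}$$

Put $a_f=\sqrt{p_f}-\sqrt{\tilde p_f}$. Since $|e_f|\le2$,

$$(p_f-\tilde p_f)e_f=\big(a_f^2+2a_f\sqrt{\tilde p_f}\big)e_f\le4a_f^2+\tfrac12\tilde p_fe_f^2.$$

Also $-\hat e_fe_f\le\frac12(e_f-\hat e_f)^2-\frac12e_f^2$. The terms in $e_f^2$ cancel, so the bracket in (5) is at most

$$4a_f^2+\tfrac12\tilde p_f(e_f-\hat e_f)^2.\tag{6}$$

For the first term of (6), write

$$a_f=\big(\sqrt{p_f}-\sqrt{\hat p_f}\big)+\big(\sqrt{\hat p_f}-\sqrt{\hat pw_f}\big)+\sqrt{w_f}\big(\sqrt{\hat p}-\sqrt p\big).$$

The square of the middle term is at most $\hat p_f-\hat pw_f=\zeta\hat p_fw_f$. By (4), $\mathbb E_f\sum_xa_f^2\le3(2\Delta_t+\zeta C)$.

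For the second term, let $\chi(x)$ be the squared Hellinger distance between the laws of $(r,s')$ at $x$ under $M_t$ and $\widehat M$. Since $r+V_{t,f}(s')\in[0,2]$ and total variation is at most $D_{\rm H}$, we have $(e_f-\hat e_f)^2\le4\chi$.

Now $\sum_xp_f\chi$ is the squared Hellinger distance between two laws of $(x,r,s')$ with common marginal $p_f$. Replacing the marginal of the second by $\hat p_f$, the triangle inequality and data processing give $\sum_xp\chi\le4\Delta_t$. As $\mathbb E_f\tilde p_f\le p$, the second term of (6) contributes at most $8\Delta_t$ per layer.

Hence (5) is at most $32H\Delta_t+12H\zeta C$.

**Step 3: the second-order term.** We have $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$, $\hat pw_f\le\hat p_f$ and $\mathbb E_fw_f^2\le1/\zeta$. With (4), these give

$$\mathbb E_f\sum_xp\,w_f^2\le2C+2\Delta_t/\zeta.$$

Since $z_t(f)^2\le2+72H\sum_hw_f(s_h,a_h)^2$, the conditional mean of $\eta\mathbb E_{\rho_t}z_t^2$ is at most $2\eta+144\eta H^2C+21H\Delta_t$. Substituting into (3), and using $C\ge1$,

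$$\mathbb E[\mathrm{Reg}]\le\frac{\Lambda+1}\eta+230\eta H^2CT+53H\sum_t\mathbb E\Delta_t.\tag{7}$$

**Step 4: the model learner.** The update of $\mu_t$ is unchanged if its multiplier is replaced by $G_t(\theta)=\sqrt{M_t^\theta(o_t|\pi_t)/M_t(o_t|\pi_t)}$. Then $\sum_t\mathbb E\log G_t(\theta_t)=-\frac12\mathbb E\kappa$. Because $\hat\theta_t$ and $g_t$ are conditionally independent,

$$\mathbb E\log\mathbb E_{\mu_t}G_t\le\mathbb E[\mathbb E_{\mu_t}G_t-1]=-\tfrac12\mathbb E\Delta_t.$$

Lemma 2 gives $\sum_t\mathbb E\Delta_t\le\mathbb E[2L\log(|\Theta|T)+2+\kappa]$. Inserting this and $\eta=\frac1{7H}\sqrt{\Lambda/(CT)}$ into (7) completes the proof. ∎

## Appendix B. Omitted Proofs in Section 5

### B.1 A bounded reweighting

**Lemma 10.** Let $\nu\in\Delta(\mathcal F)$, and let $\mathcal V\subset\mathbb R^{\mathcal F}$ be a subspace of dimension at most $D$. With probability at least $1/2$ over $g\sim\nu$, there is a function $u$ such that

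$$\|u\|_\infty\le16D,\qquad\langle u,u\rangle\le16D,\qquad\langle u,\varphi\rangle=\varphi(g)\ \text{ for all }\varphi\in\mathcal V.$$

*Proof.* Draw $f_0,\dots,f_k$ independently from $\nu$, where $k=8D-1$. Let $P$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $\{(\varphi(f_i))_i:\varphi\in\mathcal V\}$. Its trace is at most $D$, so exchangeability gives $\mathbb EP_{00}\le1/8$. Thus $E=\{P_{00}\le1/2\}$ has probability at least $3/4$. By Markov's inequality, $q(g)=\Pr(E\mid f_0=g)$ is at least $1/2$ on a set of $\nu$-measure at least $1/2$.

For $i\ge1$, set $c_i=P_{0i}/(1-P_{00})$ on $E$, and $c_i=0$ otherwise. On $E$,

$$\varphi(f_0)=\sum_{i\ge1}c_i\varphi(f_i)\quad\text{for all }\varphi\in\mathcal V,\qquad\sum_{i\ge1}c_i^2=\frac{P_{00}}{1-P_{00}}\le1.$$

For $g$ with $q(g)\ge1/2$, define on the support of $\nu$

$$u(f)=\frac1{q(g)}\sum_{i=1}^k\mathbb E[c_i\mid f_0=g,\ f_i=f],$$

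and set $u=0$ elsewhere. Then $\langle u,\varphi\rangle=\varphi(g)$ and $|u|\le2k$. By Cauchy–Schwarz and Jensen's inequality,

$$\langle u,u\rangle\le\frac{k}{q(g)^2}\,\mathbb E\Big[\sum_ic_i^2\,\Big|\,f_0=g\Big]\le2k.\qquad∎$$

### B.2 Analysis of Algorithm 2

**Lemma 11.** If Algorithm 3 makes $c$ calls to $\mathsf{Audit}$, the expected total number of runs is at most $4(c+\mathbb E[L])$.

*Proof.* Call a run *wasted* if it crosses the threshold while the model is constant throughout the run. Any other run contains a change of model or is the last run of its call. So at most $c+L$ runs are not wasted. It suffices to show that each run is wasted with conditional probability at most $3/4$.

Condition on the past and on the model $M$ in the run's first episode, which is chosen before $g$ is drawn. Let $\Gamma_g(f)=\mathbb E^{\pi_g,M}[y(f)]$. By (2) and Definition 5, the functions $1$, $v$ and all the $\Gamma_g$ lie in a space of dimension at most $dH+2$.

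By Lemma 10, with probability at least $1/2$ over $g$, some $u^\circ$ satisfies the norm bounds in $\mathcal U$ and

$$\langle u^\circ,1\rangle=1,\qquad\langle u^\circ,v\rangle=v(g)\ge\tau,\qquad\langle u^\circ,\Gamma_g\rangle=\Gamma_g(g)=0.$$

Fix such a $g$, so that $u^\circ\in\mathcal U$. The set $\mathcal U$ is convex with squared diameter at most $4B$, and $\langle y_t,y_t\rangle\le H\langle1,y_t\rangle$. The gradient descent inequality with step $1/(3H)$ gives, on every prefix of the run,

$$\sum_t\langle u_t-u^\circ,y_t\rangle\le6BH+\tfrac16\sum_t\langle1,y_t\rangle.\tag{8}$$

Until the model changes, $\xi_t=\langle u^\circ,y_t\rangle$ is a martingale difference sequence. It satisfies $|\xi_t|\le BH$ and $\xi_t^2\le BH\langle1,y_t\rangle$. Consider the positive martingale $\prod_t(1+\xi_t/(6BH))$, stopped when the model changes or the run ends. By Ville's inequality, it stays below $2$ with probability at least $1/2$. On that event, $\log(1+x)\ge x-x^2$ gives, on every prefix before a change,

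$$\sum_t\xi_t\le5BH+\tfrac16\sum_t\langle1,y_t\rangle.\tag{9}$$

Adding (8) and (9) shows that the threshold is not crossed before the model changes. So the run is not wasted with probability at least $1/4$. ∎

**Lemma 12.** Consider a call $\mathsf{Audit}(\nu,n,\tau)$ with $v\le\tau'$ on the support of $\nu$. Let $R$ be its number of runs. Then $G\in[3/4,3/2]$, and

$$16BHn\,(\mathbb E_\nu G-1)\le\sum_tr_t-n\Big(\tau-\frac{\tau'-\tau}2\Big)+18BHR+3H.\tag{10}$$

If $(x_t(f))_t$ is a martingale difference sequence, then $\mathbb E\log G(f)\ge0$. This also holds if the sequence is stopped before $G$ is computed.

*Proof.* Put $b_t=(3u_t-1)/2$, so that $x_t=b_t\ell_t/(16BHn)$. We have $|b_t|\le2B$, $\langle b_t,b_t\rangle\le3B$ and $|\ell_t|\le2H$. Hence $\sum_t|x_t|\le1/4$. With $X=\sum_tx_t$ and $Y=\sum_tx_t^2$, this gives $|X|\le1/4$ and $Y\le1/16$, and the range of $G$ follows. Moreover,

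$$\log G\ge(4Y-X)-(4Y-X)^2\ge-X+2Y-2X^2.$$

For a martingale, stopped or not, $\mathbb EX=0$ and $\mathbb EX^2=\mathbb EY$. This proves the last claim.

For (10), note that $\langle b_t,1\rangle=1$ and $\langle b_t,v\rangle\ge\tau-(\tau'-\tau)/2$. Over one run, the sum of $\langle u_t-\frac13,y_t\rangle$ is at most $12BH$, including the final increment. Thus $\sum_t\langle b_t,y_t\rangle\le18BHR$. By (2),

$$-\sum_t\langle b_t,\ell_t\rangle\le\sum_tr_t-n\Big(\tau-\frac{\tau'-\tau}2\Big)+18BHR.$$

Finally, $16BHn\cdot4\,\mathbb E_\nu Y\le4n\cdot3B\cdot4H^2/(16BHn)=3H$. ∎

### B.3 Proof of Theorem 6

**Step 1: the schedule.** Fix an epoch and let $a_j=\tau_{j+1}-\tau_j\ge0$. Sums over $j$ run from $2$ to $J+1$. On the support of $\nu_j$, the value $v$ lies in $[\tau_j,\tau_{j+1}]$. For every $x\in(0,1]$,

$$v(f[x])\le\tau_2+\sum_ja_j\mathbf 1\{x\le2^{-j}\}+\mathbf 1\{x\le2^{-J-2}\}.$$

Integrating gives $m\,\mathbb E_{\tilde\rho}v\le m\tau_2+\sum_ja_jn_j/2+1$. We also have $\sum_jn_j=m$, $\sum_{i>j}n_i=n_j-1$ and $\sum_ja_j\le1$. Therefore

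$$\sum_jn_j\Big(\tau_j-\frac{a_j}2\Big)=m\tau_2+\sum_ja_j\Big(\frac{n_j}2-1\Big)\ge m\,\mathbb E_{\tilde\rho}v-2.\tag{11}$$

**Step 2: the normalizer.** Since $\log\mathbb E_\rho e^{\eta mv}=\eta m\mathbb E_{\tilde\rho}v-D_{\rm KL}(\tilde\rho,\rho)$,

$$\log\mathbb E_\rho[e^{\eta mv}G]\le\eta m\,\mathbb E_{\tilde\rho}v+\sum_j2^{-j-1}(\mathbb E_{\nu_j}G_j-1).$$

Our parameters satisfy $2^{-j-1}=\eta\cdot16BHn_j$. Let $R$ now denote the number of runs in the epoch. By (10) and (11),

$$\frac1\eta\log\mathbb E_\rho[e^{\eta mv}G]\le\sum_{t\in\text{epoch}}r_t+2+3HJ+18BHR.\tag{12}$$

**Step 3: the comparator.** Let $f^\circ$ be the optimal $Q$-function in the epoch's first episode. Let $I$ indicate that the optimal $Q$-function changes during the epoch. Until that change, $x_t(f^\circ)$ is a martingale difference sequence.

Because $\sum_j2^{-j-1}\nu_j\le\tilde\rho$, the multiplier $G(f^\circ)$ is a convex combination of $1$ and the $G_j(f^\circ)$. Its weights are fixed at the start of the epoch. Let $G^\circ$ be the same combination with every $x_t$ replaced by zero from the first change onwards. By concavity and Lemma 12, $\mathbb E\log G^\circ\ge0$.

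Both $G(f^\circ)$ and $G^\circ$ lie in $[3/4,3/2]$, and they agree when $I=0$. Hence

$$\mathbb E\log G(f^\circ)\ge-\mathbb EI,\qquad m\,v(f^\circ)\ge\sum_{t\in\text{epoch}}v(f_t^\star)-mI.\tag{13}$$

**Step 4: summation.** The indicators $I$ sum to at most $K$, and the sequence of comparators $f^\circ$ has at most $K$ segments. There are at most $JT/m$ calls. Combining Lemma 2, Lemma 11, (12) and (13),

$$\mathbb E[\mathrm{Reg}]\le(K+1)m+\frac{K\log(|\mathcal F|T)+K+1}\eta+\frac Tm(2+3HJ)+72BH\Big(\frac{JT}m+\mathbb E[L]\Big).$$

As $1/\eta\le128mBH$, this is $O\big(BH(mK\log(|\mathcal F|T)+JT/m+\mathbb E[L])\big)$.

Let $m^\star=\sqrt{T\log T/(K\log(|\mathcal F|T))}$. If $m^\star<1$, the claimed bound exceeds $T$. Otherwise take the largest $J$ with $2^J-1\le m^\star$. Then $m\ge m^\star/3$ and $J\lesssim\log T$. Since $BH\lesssim dH^2$, the theorem follows. ∎

## Appendix C. Omitted Proofs in Section 6

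### C.1 Proof of Theorem 7

**Construction.** Identify $\{0,\dots,N-1\}$ with strings of $n$ bits. Let $\beta=\frac12\cos(\pi/N)$. Put $c_{jk}=\frac12$ if $j=k$, and $c_{jk}=\beta$ otherwise. There is a model $M_{i,\sigma}$ for each index $i$ and each $\sigma\in\{\pm1\}^N$. An episode has two phases.

In the first $n$ steps, the learner writes a string $j$, and the state records the prefix written so far. The MDP then moves to a state $x\in\{0,1\}^N$ with independent coordinates and means

$$\mathbb Ex_k=c_{jk}-\tfrac12\sigma_j\sigma_k\cos\Big(\frac{\pi(j-k)}N\Big)\mathbf 1\{k\ne i\}.\tag{14}$$

These lie in $[0,1]$, because the cosine has magnitude at most $2\beta$ when $j\ne k$. Note that $x_j=0$ surely when $j\ne i$.

In the last $n+1$ steps, the state records $x$ and the actions taken in this phase. If those actions spell $(1,i)$, the final reward is $x_i$. All other rewards are zero.

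Define $f_k$ as follows, counting the current action among the actions taken.

- In the first phase, $f_k=\frac12$ if the actions form a prefix of $k$, and $f_k=\beta$ otherwise.
- In the second phase, $f_k=x_k$ if the actions of this phase form a prefix of $(1,k)$, and $f_k=0$ otherwise.

Backward induction gives $Q^\star_{M_{i,\sigma}}=f_i$, with optimal value $\frac12$. Break ties towards action $0$. Then $\pi_{f_j}$ first writes $j$. It next writes $(1,j)$ if $x_j=1$, and all zeros otherwise.

**Bellman rank.** The errors $\delta_h(f_k)$ vanish identically except at $h=n$ and $h=H$. At $h=n$, the $(j,k)$ entry of the error matrix is the subtracted term in (14). This matrix has rank at most two by the cosine difference formula. At $h=H$, every $\pi_{f_j}$ with $j\ne i$ has written zeros, so only row $i$ can be nonzero.

**Coupling.** Let $M^i$ be the mixture of the $M_{i,\sigma}$ over uniform $\sigma$. Define a reference process with no rewards in which, after the learner writes $j$, we have $x_j=0$ and the other coordinates are independent Bernoulli$(\beta)$.

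If $j\ne i$, then $x$ has exactly this law under $M^i$. Indeed, given $\sigma_j$, the other signs are independent and centered. Say that a trajectory *touches* $i$ if it writes $i$ in the first phase or $(1,i)$ in the second. Then $M^i$ and the reference can be coupled to agree unless the reference trajectory touches $i$. Each trajectory touches at most two indices.

**Part (a).** Draw $i$ uniformly. Draw a fresh $\sigma$ for each of the first $L$ episodes, and keep the last one afterwards. The reference process is independent of $i$, so $i$ is touched in these episodes with probability at most $2L/N\le1/6$.

No reward is earned before the first touch. That episode earns at most $1$, and each later episode earns at most $\frac12$ in conditional expectation. The expected reward in the first $L$ episodes is therefore at most $(1+L/2)/6\le L/4$, while the optimal reward is $L/2$. Later episodes have nonnegative regret. Some fixed choice of $i$ and the signs thus gives regret at least $L/4$.

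**Part (b).** Each $M^i$ belongs to $\overline{\mathcal M}(\Phi)$. Take $\overline M=\frac1N\sum_iM^i$, fix a policy $\pi$, and draw $i$ uniformly. By the coupling, $\mathbb E_iV_{M^i}(\pi)\le2/N$.

Let $o$ be the trajectory under $M^i$, let $o^\circ$ be the coupled reference trajectory, and let $E$ indicate that $o^\circ$ touches $i$. Then $o^\circ$ is independent of $i$, $\Pr(E=1)\le2/N$, and $o=o^\circ$ when $E=0$. In terms of mutual information and entropy,

$$\mathbb E_iD_{\rm KL}\big(M^i(\cdot|\pi),\overline M(\cdot|\pi)\big)=I(i;o)\le I(i;E,o\mid o^\circ)\le{\rm Ent}(E)+\frac2N\log N\le\frac{6\log N}N.$$

Bounding the maximum over models in the DEC from below by the average over $i$ proves (b). ∎

### C.2 Proof of Theorem 9

Let $N=8T$, $m=\lfloor T/L\rfloor$ and $\varepsilon=(4Lm^2)^{-1/4}$. There are $N$ actions, and $f_k(j)=\varepsilon\mathbf 1\{j=k\}$. In model $(i,\sigma)$, action $j$ earns $\varepsilon\mathbf 1\{j=i\}$. It leads to a terminal state $x\in\{\pm1\}^N$ with independent coordinates and

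$$\mathbb Ex_k=\varepsilon\sigma_j\sigma_k\mathbf 1\{k\ne i\}.$$

The bilinear conditions hold with $\ell^{\rm est}(f_k;o)=x_k$, $X(f_j)=\sigma_j$ and $W(f_k)=\varepsilon\sigma_k\mathbf 1\{k\ne i\}$.

Draw a fresh uniform $\sigma$ in each of $L$ blocks of $m$ episodes, and keep the last one afterwards. Let the reference process have no rewards and $\mathbb Ex_k=\varepsilon\sigma_j\sigma_k$ for all $k$. Some action $i$ is played in the reference process with probability at most $T/N=1/8$. Fix this $i$.

Until $i$ is played, the two processes differ only through the sequence $\sigma_{j_t}x_{t,i}$. Under the true models it consists of independent fair signs. Under the reference, its terms within a block are independent with mean $\varepsilon\sigma_i$, given that block's uniform sign $\sigma_i$. Over the $L$ blocks, the $\chi^2$ divergence of the second law from the first is

$$\Big(\frac{(1+\varepsilon^2)^m+(1-\varepsilon^2)^m}2\Big)^L-1\le\cosh(m\varepsilon^2)^L-1\le e^{1/8}-1.$$

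Their total variation distance is therefore below $1/4$. So with probability at least $1/2$, the learner never plays $i$ in these blocks. Since $m\ge T/(2L)$, its expected regret is at least $\varepsilon Lm/2\ge L^{1/4}\sqrt T/4$. The same holds for some fixed choice of the signs. ∎

## Appendix D. Support Lemmas

**Proof of Lemma 2.** Let $Z_n=\mathbb E_{\rho_n}G_n$, and consider a segment $[a,b]$ on which $x_n=x$. We have

$$\rho_a(x)\ge\frac1{|\mathcal X|T},\qquad\rho_{n+1}(x)\ge\Big(1-\frac1T\Big)\frac{\rho_n(x)G_n(x)}{Z_n},\qquad\frac{\rho_b(x)G_b(x)}{Z_b}\le1.$$

These imply

$$\sum_{n=a}^b\log\frac{G_n(x)}{Z_n}\le\log(|\mathcal X|T)+(b-a)\log\frac T{T-1}.$$

Sum over the segments and use $(T-1)\log\frac T{T-1}\le1$. ∎
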